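\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Ces}{\mathcal C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\allowdisplaybreaks
\title{An Iteration--Sample Trade-off for Stochastic Inverse Variational Inequality Problems with Bounded Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
We study stochastic inverse variational inequalities with a co-coercive map whose Jacobians have numerical range in a sector of half-angle $\theta\in(0,\pi/2)$. Each sample is an unbiased evaluation at one point, with variance at most $\nu^2$. Let $\kappa=LD/\epsilon$, where $1/L$ is the co-coercivity modulus, $D$ bounds the norm of a solution, and $\epsilon$ is the target residual. We give a projection method that needs $\Ot(\kappa^{1/(2-2\theta/\pi)})$ iterations under one tuning and $\Ot(\kappa+\nu^2/\epsilon^2)$ samples under another. Our main result is that no algorithm combines these two guarantees. For every $\tau<1/(2-\sin\theta)$ there is $c>0$ such that, for large $\kappa$ and in high dimension, any randomized algorithm with at most $\kappa^\tau$ iterations needs more than $\kappa^c\nu^2/\epsilon^2$ samples in the worst case. Hence the oracle complexity can be polynomially larger than the noiseless complexity plus the statistical term. When the asymmetry of the map is affine, the proposed method attains both guarantees at once.

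\section{INTRODUCTION}\label{sec:intro}
Inverse variational inequalities model a regulator who adjusts taxes or tolls until the response of a network meets a target \cite{he}. Let $X\subseteq\R^n$ be nonempty, closed and convex, and let $F(x)\triangleq\E[G(x,\xi)]$ be the mean response to a control $x\in\R^n$. The Stochastic Inverse Variational Inequality (SIVI) problem asks for $x^*$ such that
\begin{align}\label{sivi}
F(x^*)\in X,\qquad \langle y-F(x^*),x^*\rangle\ge0\quad\forall y\in X.
\end{align}
The choice $X=\{0\}$ gives the equation $F(x)=0$. The regulator has two costs: the number of \emph{iterations}, that is, revisions of the policy, and the number of \emph{samples} of $G$. We ask whether both can be made small at the same time. Below, $\epsilon$ is the target root-mean-square residual, $\nu^2$ bounds the variance, and $\kappa=LD/\epsilon$, where $1/L$ is the co-coercivity modulus and $\|x^*\|\le D$.

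For co-coercive SIVIs, Alizadeh, Parra Polanco and Jalilzadeh \cite{apj} obtained $\mathcal O(\epsilon^{-2})$ iterations and slightly more than $\epsilon^{-6}$ samples by using growing batches. Monotone SIVIs were treated in \cite{saj}. For monotone equations and variational inequalities, $\Ot(\kappa+\nu^2/\epsilon^2)$ samples are now known to suffice \cite{chenluo,jlz}; see also \cite{leekim}. For gradients of convex functions, $\Ot(\sqrt\kappa+\nu^2/\epsilon^2)$ samples suffice \cite{foster}. These bounds have the same form as the classical ones for function values and gaps \cite{lan,jnt}: the complexity is the noiseless complexity \emph{plus} a statistical term. With batching, one then gets the noiseless iteration count at essentially no extra cost in samples.

Networks with asymmetric interactions lie between gradients and general monotone maps. A standard measure of asymmetry compares the skew part of the Jacobian with its symmetric part \cite{perakis}. We express it as an angle $\theta$, which is $0$ for gradients and $\pi/2$ for general monotone maps. Acceleration without a potential has been obtained for affine maps, and locally, from the shape of the spectrum \cite{azizian}. It has also been obtained globally when a gradient part and a remainder can be queried separately \cite{lry}. Our concern is the sample cost of such acceleration when only $G$ is observed.

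For co-coercive maps and every $\theta\in(0,\pi/2)$, we prove the following. Write $T_\theta=\kappa^{1/(2-2\theta/\pi)}$.
\begin{itemize}
\item[(i)] A projection method solves \eqref{sivi} in $\Ot(T_\theta)$ iterations with $\Ot(T_\theta+\kappa^{\theta/(\pi-\theta)}\nu^2/\epsilon^2)$ samples. If the asymmetry is affine (Definition \ref{def:aff}), then $\Ot(T_\theta+\nu^2/\epsilon^2)$ samples suffice (Theorem \ref{th:upper}).
\item[(ii)] For general nonlinear maps in high dimension, a polynomial factor in front of $\nu^2/\epsilon^2$ is unavoidable. Any algorithm that uses $\kappa^{o(1)}\nu^2/\epsilon^2$ samples needs $\kappa^{1/(2-\sin\theta)-o(1)}$ iterations in the worst case (Theorem \ref{th:lower}). This is our main result.
\item[(iii)] Consequently, the additive form of the complexity fails by a polynomial factor on this class, even when the number of iterations is unrestricted (Corollary \ref{cor}).
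\end{itemize}
The gap between (i) and (ii) is present at every angle because $\sin\theta>2\theta/\pi$. For $\theta=\pi/3$, about $\kappa^{0.75}$ iterations suffice with large batches, while $\Ot(\nu^2/\epsilon^2)$ samples force more than $\kappa^{0.88}$ iterations for large $\kappa$. To our knowledge, no such separation was previously known for a class of monotone problems.

The upper bounds use multipliers and a continuation argument from robust control \cite{zf,mr,lrp}, the reflected step of \cite{mt}, and recursive regularization \cite{az,chenluo}. The lower bound uses random rotations and randomly revealed coordinates, as in \cite{arjevani}. Its new ingredient is a nonlinear multiscale operator, whose angle we control through the Ces\`aro operator.

Section \ref{sec:pre} fixes the assumptions and the oracle model. Section \ref{sec:method} presents the method and its analysis. Section \ref{sec:lower} proves the lower bound. The technical lemmas are proved in the appendix.

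\section{PRELIMINARIES}\label{sec:pre}
{\bf Notations.} Norms are Euclidean, $\ell^2$ or $L^2$, according to context. We write $\mathbf P_X$ for the projection onto $X$, $F'$ for the Jacobian, and $v^*$ for the conjugate transpose. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\theta$ and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants, and $\Ot$ also hides powers of $\log\kappa$. Accuracy is measured by the residual
\[
R(x)\triangleq F(x)-\mathbf P_X[F(x)-Lx],
\]
which is $L$ times the gap function of \cite{apj} with parameter $L$. We assume $\kappa\triangleq LD/\epsilon\ge e^2$.

\begin{assumption}\label{as1}
For all $x,y\in\R^n$, $\langle F(x)-F(y),x-y\rangle\ge\frac1L\|F(x)-F(y)\|^2$. Problem \eqref{sivi} has a solution with $\|x^*\|\le D$.
\end{assumption}

\begin{assumption}\label{as2}
A query at $x$ returns $G(x,\xi)$ for a fresh independent $\xi$. For all $x$, $\E[G(x,\xi)]=F(x)$ and $\E\|G(x,\xi)-F(x)\|^2\le\nu^2$.
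\end{assumption}

A \emph{$(T,N)$-algorithm} runs for at most $T$ iterations, makes at most $N$ queries in total, and outputs a point $\hat x$. In each iteration it submits any number of queries, at arbitrary points chosen from the answers of earlier iterations. It may be randomized, and it knows $X,L,D,\nu,\theta$ and $\epsilon$.

\begin{definition}
Let $\theta\in(0,\pi/2)$. A real square matrix $J$ is $\theta$-sectorial if $|\im v^*Jv|\le\tan\theta\,\re v^*Jv$ for all complex $v$. A Lipschitz map is $\theta$-sectorial if its Jacobian is $\theta$-sectorial almost everywhere.
\end{definition}

\begin{definition}\label{def:aff}
A map has affine asymmetry of angle $\theta$ if it is a finite sum of maps of the following types:
\begin{itemize}
\item a Lipschitz gradient of a convex function;
\item a $\theta$-sectorial linear map;
\item a response $x\mapsto Ey(x)$, where $E$ is a matrix and $y(x)$ solves $E^\top x\in\Gamma y+\partial\varphi(y)$. Here $\varphi$ is proper, closed and convex, and $\Gamma$ is $\theta$-sectorial with $\Gamma+\Gamma^\top\succ0$.
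\end{itemize}
\end{definition}

\begin{remark}\label{rem:cone}
The $\theta$-sectorial matrices form a closed convex cone that contains the symmetric positive semidefinite matrices. Hence sectoriality is preserved by sums, by mollification, and by pointwise limits of uniformly Lipschitz maps. The cone is also stable under $J\mapsto EJ^{-1}E^\top$, which is how a network response inherits the angle of the network costs. The third type in Definition \ref{def:aff} covers equilibria with convex constraints, separable increasing costs, and affine asymmetric interactions.
\end{remark}

Let $h(x)\triangleq\sup_{y\in X}\langle-x,y\rangle$ and $A\triangleq F+\partial h$. The operator $A$ is maximal monotone.

\begin{lemma}\label{lem:incl}
The solutions of \eqref{sivi} are the zeros of $A$. The map $R$ is $3L$-Lipschitz, and $\|R(x)\|\le\|g\|$ for every $g\in A(x)$.
\end{lemma}
\begin{proof}
We have $-z\in\partial h(x)$ if and only if $z\in X$ and $\langle y-z,x\rangle\ge0$ for all $y\in X$. This gives the first claim, and it is also equivalent to $z=\mathbf P_X[z-Lx]$. So if $g=F(x)-z\in A(x)$, then $R(x)=(I-\mathbf P_X)[F(x)-Lx]-(I-\mathbf P_X)[z-Lx]$. The other claims follow because $\mathbf P_X$ and $I-\mathbf P_X$ are nonexpansive.
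\end{proof}

\section{PROPOSED METHOD}\label{sec:method}
We treat three cases together, each described by two exponents $(\alpha,b)$.
\begin{center}
\begin{tabular}{|c|l|c|c|}\hline
Case & Additional hypothesis on $F$ & $\alpha$ & $b$\\\hline
(a) & none & $1$ & $0$\\
(b) & $\theta$-sectorial & $2-2\theta/\pi$ & $1$\\
(c) & affine asymmetry of angle $\theta$ & $2-2\theta/\pi$ & $\alpha-1$\\\hline
\end{tabular}
\end{center}
The method applies the inverse projection step of \cite{apj} at a linear combination of past iterates. Put $\beta=\alpha-1/\log\kappa$, $\Lambda=C_0\log\kappa$ and $\eta=\Lambda^3L$, where $C_0$ is a sufficiently large constant. For $\gamma\in(0,1]$, define weights $q_i$ by
\begin{align}\label{filter}
Q(z)=\sum_{i\ge0}q_iz^i\triangleq\eta\Big(\Lambda+\frac1{1-e^{-(\Lambda+1)\gamma}z}\Big)^{-\beta}.
\end{align}
The value $Q(1)$ tends to $0$ as $\gamma\to0$ and exceeds $L$ at $\gamma=1$. So every $\lambda\in(0,L]$ equals $Q(1)$ for some $\gamma$. Then $\lambda\le\eta(2\Lambda\gamma)^\beta$. Since $1/\beta-1/\alpha\le2/\log\kappa$, this gives
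\begin{align}\label{gamma}
1/\gamma=\Ot\big((L/\lambda)^{1/\alpha}\big)\qquad\text{for }L/(4\kappa)\le\lambda\le L.
\end{align}

\begin{algorithm}[htbp]
\caption{Fractional Inverse Projected Gradient method}\label{alg}
{\bf Input}: $J=\lceil\log_2(2\kappa)\rceil$, anchor $o_0=0$, lengths $T_j$, batch sizes $N_j$;\\
{\bf for} $j=0,\dots,J$ {\bf do}\\
\hspace*{1em}set $\lambda_j=2^{j-J}L$, choose $\gamma$ in \eqref{filter} with $Q(1)=\lambda_j$, and set $x_{-1}=x_0=o_j$;\\
\hspace*{1em}{\bf for} $k=1,\dots,T_j$ {\bf do}\\
\hspace*{2em}$\hat F_k=2\bar G_{k-1}-\bar G_{k-2}$, where $\bar G_i$ is the mean of one batch of $N_j$ samples at $x_i$;\\
\hspace*{2em}$y_k=x_0-q_0^{-1}\sum_{i=1}^{k-1}q_i(x_{k-i}-x_0)$;\\
\hspace*{2em}$z_k=\mathbf P_X[\hat F_k-q_0y_k]$ and $x_k=y_k-q_0^{-1}(\hat F_k-z_k)$;\\
\hspace*{1em}{\bf end for}\\
\hspace*{1em}$\tilde x_j=\sum_{k=1}^{T_j}e^{2\gamma k}x_k\big/\sum_{k=1}^{T_j}e^{2\gamma k}$ and $o_{j+1}=(o_j+\tilde x_j)/2$;\\
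{\bf end for}\\
{\bf Output}: $\hat x=\tilde x_J$.
\end{algorithm}

\subsection{Convergence Analysis}
We need two lemmas, both proved in the appendix. The first plays the role of a potential function. Fix $\bar g\in A(\bar x)$. Given $g_k^\circ\in A(x_k)$ for $k\in\mathbb Z$, define
\begin{align}\label{weighted}
u_k=e^{\gamma k}(x_k-\bar x),\qquad g_k=e^{\gamma k}(g^\circ_k-\bar g),\qquad f_k=e^{\gamma k}(F(x_k)-F(\bar x)).
\end{align}
Let $(\Delta u)_k=u_k-e^\gamma u_{k-1}$ and $\hat u(\omega)=\sum_ku_ke^{-i\omega k}$. We identify a convolution operator with its symbol and write $s=\gamma+|\omega|$.

\begin{lemma}\label{lem:mult}
Suppose Assumption \ref{as1} holds. In each of the cases (a)--(c) and for each $\gamma\in(0,1]$, there is a convolution operator $M$ with a real scalar kernel such that $\langle g,Mu\rangle\ge\frac1L\|\Delta f\|^2$ whenever $u,g\in\ell^2$. For $0<\omega\le\pi$ it satisfies
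\begin{align}\label{Mprop}
|M|\asymp s^b,\qquad|\arg M|\le\tfrac\pi2-c,\qquad\big|\arg M-(\alpha-1)\tfrac\pi2\big|\le C(\omega+\gamma/\omega).
\end{align}
\end{lemma}

\begin{lemma}\label{lem:stage}
Suppose Assumptions \ref{as1} and \ref{as2} hold, in one of the cases (a)--(c). Let $\bar x_j$ be the zero of $A+\lambda_j(\cdot-o_j)$. Conditionally on the stages before $j$,
\[
\E\|\tilde x_j-\bar x_j\|^2\le C\Lambda^6\gamma^{-7}e^{-2\gamma T_j}\|o_j-\bar x_j\|^2+\frac{C\log(2/\gamma)\,\nu^2}{L^2\gamma^{\alpha+b}N_j}.
\]
\end{lemma}

\begin{theorem}[Upper bounds]\label{th:upper}
Suppose Assumptions \ref{as1} and \ref{as2} hold. In each of the cases (a)--(c), one can choose $T_j$ and $N_j$ so that Algorithm \ref{alg} gives $\E\|R(\hat x)\|^2\le\epsilon^2$ with
\[
\Ot(\kappa^{1/\alpha})\ \text{iterations}\qquad\text{and}\qquad\Ot\big(\kappa^{1/\alpha}+\kappa^{(1+b-\alpha)/\alpha}\,\nu^2/\epsilon^2\big)\ \text{samples}.
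\]
The exponent $(1+b-\alpha)/\alpha$ equals $0$ in cases (a) and (c), and $\theta/(\pi-\theta)$ in case (b).
\end{theorem}
\begin{proof}
Let $\bar g_j=\lambda_j(o_j-\bar x_j)\in A(\bar x_j)$. Monotonicity gives $\|\bar x_0\|\le\|x^*\|$, so $\|\bar g_0\|\le\epsilon/2$. The anchor update gives
\[
\bar g_{j+1}-\bar g_j+\lambda_{j+1}(\bar x_{j+1}-\bar x_j)=\lambda_j(\tilde x_j-\bar x_j).
\]
By monotonicity again, $\|\bar g_{j+1}-\bar g_j\|\le\lambda_j\|\tilde x_j-\bar x_j\|$. By Lemma \ref{lem:stage} and \eqref{gamma}, there are
\[
T_j=\Ot\big((L/\lambda_j)^{1/\alpha}\big),\qquad N_j=\Ot\big(1+(L/\lambda_j)^{b/\alpha-1}\nu^2/\epsilon^2\big)
\]
for which $\E\|\bar g_j\|^2\le\epsilon^2$ implies $\lambda_j^2\,\E\|\tilde x_j-\bar x_j\|^2\le\epsilon^2/(2J+6)^2$. By induction,
\[
(\E\|\bar g_j\|^2)^{1/2}\le\epsilon/2+j\epsilon/(2J+6)\qquad(j\le J).
\]
Lemma \ref{lem:incl} gives $\|R(\hat x)\|\le\|\bar g_J\|+3\lambda_J\|\tilde x_J-\bar x_J\|$, so $\E\|R(\hat x)\|^2\le\epsilon^2$. Summing $T_j+1$ and $(T_j+1)N_j$ over $j$ gives the two counts.
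\end{proof}

\section{LOWER BOUND}\label{sec:lower}
We now show that a polynomial factor in case (b) is necessary. We build a chain of $K$ coordinates in which a query gives a strong signal about the next coordinate and only a very weak signal about the later ones. An algorithm must then either advance one coordinate per iteration or spend many samples to detect the weak signal. The auxiliary symbols of this section are independent of those in Section \ref{sec:method}.

Fix $\sigma\in(0,\sin\theta)$ and a small $a\in(0,1/16]$, and put $\delta=(1-\sigma)a$. Let $K\ge2$ be a power of two. For $y\in\R^{K-1}$, set $y_0=1$, $y_K=0$, and $p_s=y_{s-1}-y_s$ for $s=1,\dots,K$. Let $Y=\{y:p\ge0\}$. One may view $p$ as a unit flow on $K$ parallel links.

A \emph{block} is a dyadic interval of $\{1,\dots,K\}$. Give a block $B$ the weight $w_B=|B|^{-\delta}$ if $|B|\ge2$, and $w_B=a^{-2}$ if $|B|=1$. Define the link costs $J_s$ and the map $\mathcal T:Y\to\R^{K-1}$ by
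\begin{align}\label{cost}
J_s(y)=\frac1a\sum_{B\ni s}w_B\int_0^1\big(y_s+up_s-y_{\max B}\big)^a\,du,\qquad\mathcal T(y)_s=J_{s+1}(y)-J_s(y).
\end{align}
The map $\mathcal T$ is continuous on $Y$ and smooth in its interior. With $C_1$ depending only on $a$ and $\sigma$,
\begin{align}\label{Jbounds}
0\le J_s(y)\le C_1y_{s-1}^a,\qquad\text{and}\qquad J_s(y)\ge K^{-\delta}\ \text{ if }y_{s-1}=1.
\end{align}
The last bound comes from the block $\{1,\dots,K\}$ alone. The next lemma is the central step.

\begin{lemma}\label{lem:sector}
There is $a_0=a_0(\sigma,\theta)>0$ such that $\mathcal T'(y)$ is $\theta$-sectorial for all $a\le a_0$, all $K$, and all $y$ in the interior of $Y$.
\end{lemma}

From now on $a\le a_0$, so $\mathcal T$ is monotone on $Y$. Fix $r>1-\sigma$, so that $ar>\delta$, and let $\ell=K^r$. For $x\in\R^{K-1}$, let $\mathcal Y(x)$ be the unique $y\in Y$ with
\begin{align}\label{resolvent}
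\langle\mathcal T(y)+\ell(y-x),\,y'-y\rangle\ge0\qquad\forall y'\in Y.
\end{align}
The map $\mathcal Y$ is firmly nonexpansive. Let $t(x)$ be the largest $s$ with $x_s>1/(K\ell^2)$, and let $t(x)=0$ if there is no such $s$.

\begin{lemma}\label{lem:res}
The map $I-\mathcal Y$ is $\theta$-sectorial. There are $C_2$ and $K_0$, depending only on $a,\sigma,r$, such that for $K\ge K_0$ and all $x$:
\begin{itemize}
\item[(i)] $\ell\sum_{s\ge t(x)+2}\mathcal Y(x)_s\le\zeta\triangleq C_2K^{-ar}$;
\item[(ii)] if $t(x)\le K-2$, then $\ell\|x-\mathcal Y(x)\|\ge\frac12K^{-\delta-1/2}$.
\end{itemize}
\end{lemma}

Both lemmas are proved in the appendix. We can now state the main result.

\begin{theorem}[Iteration--sample trade-off]\label{th:lower}
Let $\theta\in(0,\pi/2)$ and $0<\tau<1/(2-\sin\theta)$. There are $c>0$ and $\kappa_0$, depending only on $\theta$ and $\tau$, with the following property. Suppose $\kappa\ge\kappa_0$, $\nu>0$,
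\[
T\le\kappa^\tau\qquad\text{and}\qquad N\le\kappa^c\,\nu^2/\epsilon^2.
\]
Then, for all sufficiently large $n$, every $(T,N)$-algorithm has $\E\|R(\hat x)\|>\epsilon$ on some instance in $\R^n$ that satisfies Assumptions \ref{as1} and \ref{as2}, with $X=\{0\}$ and a $\theta$-sectorial map $F$.
\end{theorem}
\begin{proof}
{\bf Parameters.} Since $\tau(2-\sin\theta)<1$, we can choose $\sigma$, $r$ and then $a$ as above so that $\tau(1+r+\delta)<1$. Put $c=(ar-\delta)/(1+r+\delta)$. Let $K$ be the largest power of two with $32K^{1+r+\delta}\le\kappa$. Rescaling $x$ and $G$ preserves $\kappa$ and $\nu/\epsilon$, so we may assume
\[
D=\sqrt K,\qquad\epsilon=\tfrac14K^{-\delta-1/2},\qquad\text{and hence}\quad L\ge8\ell.
\]
We have $T=o(K)$ and $N\zeta^2/\nu^2\le\kappa^c\zeta^2/\epsilon^2=\mathcal O(K^{1-(ar-\delta)})$. So for large $\kappa_0$,
\begin{align}\label{budget}
T+N\zeta^2/\nu^2\le K/8.
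\end{align}

{\bf The map.} Let $U\in\R^{n\times(K-1)}$ have orthonormal columns $u_1,\dots,u_{K-1}$. Let $\mathcal B$ be the ball of radius $\rho=2\sqrt K$ about the origin, and put $\rho'=2\rho+2\rho/\sin\theta$. Let $\chi$ equal $1$ on $[0,2\rho]$, equal $0$ on $[\rho',\infty)$, and be affine in between. Define
\begin{align}\label{hard}
F(x)=\ell\big(x-\chi(\|x\|)\,U\mathcal Y(U^\top x)+x-\mathbf P_{\mathcal B}[x]\big).
\end{align}
Almost everywhere $F'/\ell=Z_1+Z_2$, where
\[
Z_1=(1-\chi)I+\chi(I-UU^\top)+\chi U(I-\mathcal Y')U^\top
\]
is $\theta$-sectorial and $1$-co-coercive. The matrix $Z_2$ is the Jacobian of $I-\mathbf P_{\mathcal B}$ plus a rank-one term that comes from $\chi'$. That Jacobian is symmetric with spectrum in $[0,1]$, and in $[\frac12,1]$ wherever $\chi'\ne0$. The rank-one term has norm at most $\frac14\sin\theta$, because $\|\mathcal Y\|\le\rho/2$. So $Z_2$ is $\theta$-sectorial and $\frac4{25}$-co-coercive. Therefore $F$ is $\theta$-sectorial and $\frac1{8\ell}$-co-coercive.

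By Brouwer's theorem $\mathcal Y$ has a fixed point $y^*\in Y$. Then $F(Uy^*)=0$ and $\|Uy^*\|\le D$, so Assumption \ref{as1} holds. If $\|x\|>\rho$, then $\|F(x)\|\ge\ell\rho/2$. If $\|x\|\le\rho$, then $\|F(x)\|\ge\ell\|U^\top x-\mathcal Y(U^\top x)\|$. Since $R=F$, Lemma \ref{lem:res}(ii) gives
\begin{align}\label{large}
\|R(x)\|\ge2\epsilon\qquad\text{if }\|x\|>\rho\ \text{ or }\ t(U^\top x)\le K-2.
\end{align}

{\bf The oracle.} Let $\xi$ be uniform on $(0,1)$. For a query $x$, put $y=\mathcal Y(U^\top x)$, $t=t(U^\top x)$, and
\[
\pi_s=1\quad(s\le t+1),\qquad\pi_s=\min\{1,\ell y_s\zeta/\nu^2\}\quad(s\ge t+2).
\]
Let $\hat y_s=y_s/\pi_s$ if $\xi\le\pi_s$, and $\hat y_s=0$ otherwise. Define $G(x,\xi)$ by \eqref{hard} with $\hat y$ in place of $y$. This oracle is unbiased. By Lemma \ref{lem:res}(i), its variance is at most
\[
\sum_{s:\,0<\pi_s<1}\frac{\ell^2y_s^2}{\pi_s}\le\frac{\nu^2}\zeta\sum_{s\ge t+2}\ell y_s\le\nu^2.
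\]
Let $Z=\#\{s\ge t+2:\xi\le\pi_s\}$. The $\pi_s$ are nonincreasing, so $\hat y_s=0$ for $s>t+1+Z$. Also $\E Z\le\zeta^2/\nu^2$ for every $x$ and $U$.

Set $m_0=0$. Let $m_k$ be $m_{k-1}+1$ plus the sum of $Z$ over the queries of iteration $k$. By \eqref{budget} and Markov's inequality, $m_T\le K/2$ with probability at least $3/4$.

{\bf Hidden columns cannot be guessed.} Draw $U$ from the rotation-invariant distribution, and count $\hat x$ as a query of iteration $T+1$. We claim that, for large $n$, the following holds with probability at least $7/8$:
\begin{align}\label{good}
t(U^\top x)\le m_{k-1}\quad\text{for every $k$ and every query $x$ of iteration $k$ with }\|x\|\le\rho'.
\end{align}
For $0\le j\le K-2$, consider a modified run, with the same randomness, in which $\hat y_s$ is replaced by zero for all $s>j$. Condition on the algorithm's random seed, on all the $\xi$, and on $u_1,\dots,u_j$. Let $W=(u_{j+1},\dots,u_{K-1})$. In the modified run, the answer to $x$ is a function of $x$ and $W^\top x$.

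Orthonormalize the queries successively against $u_1,\dots,u_j$ and each other. This gives at most $N+1$ vectors $e_1,e_2,\dots$, and each $e_i$ is determined by $W^\top e_1,\dots,W^\top e_{i-1}$. Given these values, the law of $W$ is invariant under orthogonal maps that fix $u_1,\dots,u_j,e_1,\dots,e_{i-1}$. Hence $\E\|W^\top e_i\|^2\le K/(n-K-N)$. Every query satisfies $\|W^\top x\|^2\le\|x\|^2\sum_i\|W^\top e_i\|^2$. So for large $n$, with probability at least $1-1/(8K)$, all queries of this run with $\|x\|\le\rho'$ have $t(U^\top x)\le j$.

Suppose this event occurs for every $j$, and suppose \eqref{good} holds before iteration $k$. If $m_{k-1}\ge K-1$, it holds trivially at iteration $k$. Otherwise put $j=m_{k-1}$. Each earlier answer has either $\chi=0$ or $\hat y_s=0$ for all $s>j$. So the true run agrees with the $j$-th modified run up to and including the queries of iteration $k$. This proves \eqref{good} by induction.

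With probability at least $5/8$, both \eqref{good} and $m_T\le K/2$ hold, and then $\|R(\hat x)\|\ge2\epsilon$ by \eqref{large}. So $\E\|R(\hat x)\|\ge5\epsilon/4$ on average over $U$, and hence for some fixed $U$.
\end{proof}

Let $\mathfrak N_\theta(\kappa,S)$ be the least number of samples that guarantees $\E\|R(\hat x)\|^2\le\epsilon^2$ when $\nu^2/\epsilon^2=S$. The guarantee is required in every dimension, for all $\theta$-sectorial instances that satisfy Assumptions \ref{as1} and \ref{as2}. The number of iterations is unrestricted.

\begin{corollary}[The complexity is not additive]\label{cor}
Let $\theta\in(0,\pi/2)$ and $T_\theta=\kappa^{1/(2-2\theta/\pi)}$. Then $\mathfrak N_\theta(\kappa,0)=\Ot(T_\theta)$, and $\mathfrak N_\theta(\kappa,S)=\Ot(S)$ for $S\ge\kappa$. However, there is $c=c(\theta)>0$ such that, for all large $\kappa$,
\[
\mathfrak N_\theta(\kappa,T_\theta)\ge\kappa^c\,T_\theta.
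\]
In particular, no bound of the form $\Ot(T_\theta+\nu^2/\epsilon^2)$ holds on this class.
\end{corollary}
\begin{proof}
The upper bounds are cases (b) and (a) of Theorem \ref{th:upper}. Since $\sin\theta>2\theta/\pi$, we can choose $\tau$ strictly between $1/(2-2\theta/\pi)$ and $1/(2-\sin\theta)$. An algorithm with $N$ samples is an $(N,N)$-algorithm. So Theorem \ref{th:lower} gives $\mathfrak N_\theta(\kappa,T_\theta)>\min\{\kappa^\tau,\kappa^cT_\theta\}$, and it remains to decrease $c$.
\end{proof}

\begin{remark}
By case (c) of Theorem \ref{th:upper}, the additive bound does hold under affine asymmetry. The obstruction therefore requires asymmetry that is itself nonlinear. We have not determined the exact trade-off: the exponent $c$ from the proof is small, and we do not know whether the threshold $1/(2-\sin\theta)$ is sharp. The lower bound uses high dimension, noise whose law depends on $x$, and the rule that each $\xi$ is used at one point only.
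\end{remark}

\appendix
\section{APPENDICES}
We prove Lemmas \ref{lem:mult}--\ref{lem:res} in order.

\medskip\noindent{\bf Proof of Lemma \ref{lem:mult}.}
Since $(\Delta u)_k=e^{\gamma k}(x_k-x_{k-1})$, Assumption \ref{as1} and the monotonicity of $\partial h$ give $\langle\Delta g,\Delta u\rangle\ge\frac1L\|\Delta f\|^2$. Also $|\Delta(\omega)|\asymp s$. We take $M=M_\circ+C'|\Delta|^2$, where $C'\ge1$ is a constant and
\begin{align}\label{pos}
\langle g,M_\circ u\rangle\ge0.
\end{align}
It suffices to check \eqref{pos} for each summand of $A$ separately.

\emph{Case (a).} Take $M_\circ=1$.

\emph{Case (c).} Take
\[
M_\circ=(1-e^{-\gamma-i\omega})^b=\sum_{j\ge1}c_j\big(1-e^{-(\gamma+i\omega)j}\big),
\]
where $c_j\ge0$ and $\sum_jc_j=1$ by the binomial series. Then \eqref{Mprop} follows from $|1-e^{-\gamma-i\omega}|\asymp s$ and $0\le\frac\pi2-\arg(1-e^{-\gamma-i\omega})\le C(\omega+\gamma/\omega)$. Since $|\arg M_\circ|\le\frac\pi2-\theta$, Parseval's identity gives \eqref{pos} for $\theta$-sectorial matrices.

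For a subdifferential $\partial\varphi$, translate and tilt so that $\bar x=\bar g=0$ and $\varphi\ge\varphi(0)=0$. Convexity gives
\[
\langle g^\circ_k,x_k-e^{-2\gamma j}x_{k-j}\rangle\ge\varphi(x_k)-e^{-2\gamma j}\varphi(x_{k-j}).
\]
Multiply by $e^{2\gamma k}$ and sum over $k$. The sums converge because $0\le\varphi(x_k)\le\langle g_k^\circ,x_k\rangle$, and the right side sums to zero. This proves \eqref{pos}.

For a response, let $\tilde y$ and $\tilde z$ be the sequences formed as in \eqref{weighted} from $y(x_k)$ and $E^\top x_k-\Gamma y(x_k)$. They are in $\ell^2$ because $y(\cdot)$ is Lipschitz, and
\[
\langle E\tilde y,M_\circ u\rangle=\langle\Gamma^\top\tilde y,M_\circ\tilde y\rangle+\langle\tilde y,M_\circ\tilde z\rangle.
\]
Both terms are nonnegative by the two previous arguments, applied to $\Gamma^\top$ and to the subdifferential of the conjugate of $\varphi$.

\emph{Case (b).} Let $\Phi$ be Lipschitz and $\theta$-sectorial with $\Phi(0)=0$, and put $\Phi_\gamma(v)(t)=e^{\gamma t}\Phi(e^{-\gamma t}v(t))$. We first show that, for $v\in H^1(\R;\R^n)$,
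\begin{align}\label{cont}
\langle\Phi_\gamma(v),M_1v\rangle\ge0,\qquad M_1(\omega)=\sqrt{\gamma^2+\omega^2\sin^2\theta}+i\omega\cos\theta.
\end{align}
By mollification and density, assume that $\Phi$ is smooth and $\hat v$ has compact support. Extend $v$ to the half-plane $y>0$ by
\[
\hat v(\omega,y)=e^{-\mu y}\hat v(\omega),\qquad\mu\sin\theta=\gamma\cos\theta+\sqrt{\gamma^2+\omega^2\sin^2\theta}.
\]
Let $w=\Phi_\gamma(v)$. Then $w_t-\gamma w=\Phi'(v_t-\gamma v)$ and $w_y=\Phi'v_y$. Sectoriality gives, pointwise,
\[
\sin\theta\big(\langle w_t-\gamma w,v_t-\gamma v\rangle+\langle w_y,v_y\rangle\big)+\cos\theta\big(\langle w_t-\gamma w,v_y\rangle-\langle w_y,v_t-\gamma v\rangle\big)\ge0.
\]
Integrate over the half-plane and move the derivatives off $w$. In the interior, $w$ is paired with
\[
\sin\theta\,(\gamma^2v-v_{tt}-v_{yy})-2\gamma\cos\theta\,v_y,
\]
which vanishes by the choice of $\mu$. On the boundary, $w$ is paired with $-\sin\theta\,v_y+\cos\theta\,(v_t-\gamma v)=M_1v$. This proves \eqref{cont}.

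Let $M_2=M_1/(1+M_1)$, so that $|M_2|\le1$. For $z\in L^2$, put $v=(1+M_1)^{-1}z\in H^1$. Then $z-v=M_2z=M_1v$. Monotonicity gives $\langle\Phi_\gamma(z),M_2z\rangle\ge\langle\Phi_\gamma(v),M_1v\rangle\ge0$. Now take $z(t)=e^{\gamma(t-k)}u_k$ on $[k,k+1)$. Parseval's identity gives \eqref{pos} for $\Phi$, with
\[
M_\circ(\omega)=\sum_{j\in\mathbb Z}\frac{|\Delta(\omega)|^2}{\gamma^2+(\omega+2\pi j)^2}\,M_2(\omega+2\pi j)=M_1(\omega)+\mathcal O(s^2)\qquad(|\omega|\le\pi).
\]
Here we used $|\Delta|^2/(\gamma^2+\omega^2)=1+\mathcal O(s)$ and $M_2=M_1+\mathcal O(s^2)$. For large $C'$ we obtain $\re M\ge\re M_1\ge cs$. For $\omega>0$ we also have $M=\omega e^{i(\pi/2-\theta)}+\mathcal O(\gamma+\omega^2)$. This proves \eqref{Mprop}.

After a translation, the result applies to $F$. For $\partial h$, let $h_\varepsilon$ be the Moreau envelope of $h$. Its gradient is Lipschitz and sectorial, and $z\in\partial h(x)$ implies $z=\nabla h_\varepsilon(x+\varepsilon z)$. Hence $\langle g-f,M_\circ(u+\varepsilon(g-f))\rangle\ge0$, and we let $\varepsilon\to0$.\qed

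\medskip\noindent{\bf Proof of Lemma \ref{lem:stage}.}
We drop the index $j$ and take $\bar g=\lambda(o-\bar x)$.

\emph{Step 1: a phase bound.} Let $P(\omega)=\Lambda+(1-e^{-\Lambda\gamma-i\omega})^{-1}$ and $Q_t=\eta P^{-t}$ for $0\le t\le\beta$. These are causal operators, continuous in $t$ in operator norm, and $Q_\beta(\omega)=Q(e^{\gamma-i\omega})$. Let $0<\omega\le\pi$, $d=\omega+\gamma/\omega$, and $\psi=-\arg P\in[0,\pi/2)$. Then
\[
1\le|P|\le\frac{C\Lambda}s,\qquad\tan\psi\le\min\Big\{\frac{\omega}{\Lambda\gamma},\frac C{\Lambda\omega}\Big\}\le\frac{C}{\Lambda d}.
\]
By \eqref{Mprop}, $\arg M-t\psi\le\frac\pi2-c$. For the opposite sign, let $c'$ be a small constant. If $d\le c'/\log\kappa$, then
\[
t\psi-\arg M\le\beta\tfrac\pi2-(\alpha-1)\tfrac\pi2+Cd\le\tfrac\pi2-1/\log\kappa.
\]
Otherwise $\psi\le C/(c'C_0)$, so $t\psi-\arg M\le\frac\pi2-\frac c2$ for large $C_0$. Hence, for large $C_0$,
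\begin{align}\label{phase}
\re(Q_t\overline M)\ge\frac{c\,\eta\,s^{\alpha+b}}{\Lambda^2\log\kappa}\ge Ls^{\alpha+b}+\tfrac L4|\Delta M|^2.
\end{align}
By symmetry this also holds for $\omega<0$.

\emph{Step 2: stability.} Consider the system
\begin{align}\label{system}
Q_tu+g-\Delta^2f=r,
\end{align}
where $u,g,f$ are as in \eqref{weighted} and all sequences vanish for $k\le0$. The term $F(x_k)$ cancels in the $k$-th equation, which is therefore a proximal step for $h$. So each input $r$ determines a unique solution, causally.

If $r,u\in\ell^2$, then $f,g\in\ell^2$, and Lemma \ref{lem:mult} gives
\[
\langle Q_tu,Mu\rangle+\tfrac1L\|\Delta f\|^2\le\langle r,Mu\rangle+\langle\Delta f,\Delta^*Mu\rangle.
\]
By Young's inequality, \eqref{phase}, Cauchy--Schwarz and $b-\alpha\ge-1$, it follows that
\begin{align}\label{apriori}
L^2\gamma^{\alpha+b}\|u\|^2\le L^2\int_{-\pi}^{\pi}s^{\alpha+b}|\hat u|^2d\omega\le C\int_{-\pi}^\pi s^{-1}|\hat r|^2d\omega.
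\end{align}
In particular $\|u\|\le H\|r\|$, with $H$ independent of $t$.

We now show that $r\in\ell^2$ implies $u\in\ell^2$. For $t=0$, monotonicity of $\partial h$ gives
\[
\eta\|u_k\|\le\|r_k\|+2eL\|u_{k-1}\|+e^2L\|u_{k-2}\|,
\]
and the implication follows from $\eta\ge26L$. Suppose it holds at $t$. By causality, $\|u\|_m\le H\|r\|_m$ for every input, where $\|\cdot\|_m$ is the norm of the first $m$ terms. A solution at $t'$ solves the system at $t$ with input $r+(Q_t-Q_{t'})u$. So if $\|Q_t-Q_{t'}\|\le1/(2H)$, then $\|u\|_m\le2H\|r\|$ for all $m$. Finitely many such steps reach $t=\beta$.

\emph{Step 3: the iterates.} Continue the stage beyond step $T$ with exact evaluations. Let $w_k=\bar G_k-F(x_k)$, so that $w_k=0$ for $k\ge T$. The update gives $-z_k\in\partial h(x_k)$ and
\[
\sum_{i=0}^{k-1}q_i(x_{k-i}-o)+\hat F_k-z_k=0.
\]
Since $Q(1)=\lambda$, the iterates with $k\ge1$ and $g_k^\circ=F(x_k)-z_k$ solve \eqref{system} at $t=\beta$ with $r=r^0+r^1$, where
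\begin{align*}
r^0_k&=e^{\gamma k}\Big[(\bar x-o)\sum_{i\ge k}q_i+(\mathbf 1_{k=2}-\mathbf 1_{k=1})(F(o)-F(\bar x))\Big],\\
r^1_k&=-e^{\gamma k}(2w_{k-1}-w_{k-2}).
\end{align*}
We have $|Q(z)|\le\eta$ for $|z|<e^{(\Lambda+1)\gamma}$, so $|q_i|\le\eta e^{-2\gamma i}$. Hence $\|r^0\|^2\le C\eta^2\gamma^{-3}\|o-\bar x\|^2$. The $w_k$ are martingale differences, so $\E|\hat r^1(\omega)|^2\le CW\nu^2/N$ for every $\omega$, where $W=\sum_{k=1}^Te^{2\gamma k}$. Finally, $\|\tilde x-\bar x\|^2\le\|u\|^2/W$. Substituting these bounds into \eqref{apriori} proves the lemma, since $W\ge e^{2\gamma T}$, $\alpha+b\le3$, and $\int s^{-1}d\omega\le C\log(2/\gamma)$.\qed

\medskip\noindent{\bf Proof of Lemma \ref{lem:sector}.}
In this proof, $C$ and the $o(\cdot)$ terms as $a\to0$ depend only on $\sigma$.

Fix $V\in\mathbb C^{K-1}$ and put $V_0=V_K=0$. Let $f$ be the function on $[0,1]$ that equals $(V_{s-1}-V_s)/p_s$ on $(y_s,y_{s-1})$. A block $B$ corresponds to an interval of length $m_B=\sum_{s\in B}p_s$. When working on $B$, we translate this interval to $[0,m_B]$. Differentiating \eqref{cost} gives
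\[
V^*\mathcal T'(y)V=\sum_Bw_BQ_B,\qquad Q_B=\int_0^{m_B}x^a\,\overline f\,\Ces f\,dx,\qquad\Ces f(x)=\frac1x\int_0^xf.
\]
The Ces\`aro operator $\Ces$ fixes constants, and $I-\Ces$ is a contraction on $L^2(0,m)$ \cite{bhs}. Indeed, $|f|^2-|f-\Ces f|^2$ is the derivative of $x|\Ces f|^2$. In particular $\|\Ces\|\le2$.

For a block $P$ with $|P|\ge2$, let $\underline m_P$ be the smaller of the lengths of its two children. Let $h_P$ be the real Haar function of $P$: it is supported on the interval of $P$, is constant on each child, and has mean zero and unit norm. On $B$ we have the orthonormal expansion
\[
f=b_Bm_B^{-1/2}+\sum_{P\subseteq B}c_Ph_P.
\]
Here and below, $P$ ranges over blocks with $|P|\ge2$. Define
\begin{gather*}
\tilde c_P=\underline m_P^{a/2}c_P,\qquad g_B=\sum_{P\subseteq B}\tilde c_Ph_P,\qquad\tilde f_B=m_B^{(a-1)/2}b_B+g_B,\\
e_B=m_B^a|b_B|^2,\qquad d_B=\|g_B\|^2,\qquad\psi_B=m_B^{-1/2}\Big|\int_0^{m_B}\Ces g_B\Big|,\qquad\varrho_{BP}=(|B|/|P|)^{a^2}.
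\end{gather*}
Note that $\|\tilde f_B\|^2=e_B+d_B$.

\emph{Step 1: removing the weight $x^a$.} We claim that
\begin{align}
|Q_B-\langle\tilde f_B,\Ces\tilde f_B\rangle|&\le Ca^{1/4}\Big(e_B+\sum_{P\subseteq B}\varrho_{BP}|\tilde c_P|^2\Big),\label{A1}\\
\psi_B^2&\le Ca^{-1/2}\sum_{P\subseteq B}(m_P/m_B)^{1/8}\varrho_{BP}|\tilde c_P|^2.\label{A2}
\end{align}
By dilation we may assume $m_B=1$. For $k\ge1$, say that $u=\sum_Pu_Ph_P$ has \emph{class} $k$ if it involves only blocks with $2^{-k-1}<\underline m_P\le2^{-k}$. For such $u$ put $[u]^2=\sum_P\varrho_{BP}|u_P|^2$. Constants have class $0$, with $[u]=|u|$. In all cases $\|u\|\le[u]$.

Let $u$ have class $k$. On a child $P'$ of $P$ we have $h_P^2=1/m_{P'}-1/m_P$. These terms telescope along the blocks that contain a given point, so $\|u\|_\infty\le2^{(k+1)/2}\|u\|$. The same bound holds for $\|\Ces u\|_\infty$. Splitting the integrals at $x=2^{-k}$ gives
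\begin{align}\label{low}
\|x^{-1/4}u\|+\|x^{-1/4}\Ces u\|\le C2^{k/4}[u].
\end{align}
The primitive of $h_P$ is supported on the interval of $P$ and is bounded by $\underline m_P^{1/2}$. The sum of $1/\varrho_{BP}$ over nested blocks is at most $Ca^{-2}$. So Cauchy--Schwarz gives $\|x\,\Ces u\|_\infty\le C(2^{-k}/a^2)^{1/2}[u]$. Splitting the integral at $x=2^{-k}/a^2$ gives
\begin{align}\label{high}
\|x^q\,\Ces u\|\le C(2^{-k}/a^2)^q[u]\qquad\text{for }q\in\{1/8,3/8\}.
\end{align}
To get \eqref{A2}, split $g_B$ into classes, use \eqref{high} with $q=1/8$ and the fact that $x^{-1/8}\in L^2$, and apply Cauchy--Schwarz in $k$.

To get \eqref{A1}, write $f=\sum_k2^{ka/2}u_k$ with $u_k$ of class $k$, and let $u=\sum_ku_k$. The coefficients of $u$ and $\tilde f_B$ agree up to factors in $[1,2^{a/2}]$. So replacing $\tilde f_B$ by $u$ costs only $Ca\|\tilde f_B\|^2$. Next,
\[
Q_B-\langle u,\Ces u\rangle=\sum_{k,l}\int_0^1\varphi_{kl}\,\overline{u_k}\,\Ces u_l\,dx,\qquad\varphi_{kl}=z^a-1,\quad z=2^{(k+l)/2}x,
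\]
and $|\varphi_{kl}|+|x\varphi_{kl}'|\le Ca(z^{1/8}+z^{-1/8})$. For $k\le l$, \eqref{low} and \eqref{high} give
\begin{align}\label{pair}
\int_0^1(z^{1/8}+z^{-1/8})\big(|u_k|+|\Ces u_k|\big)|\Ces u_l|\,dx\le Ca^{-3/4}\,2^{-3(l-k)/16}[u_k][u_l].
\end{align}
For $k>l$, the function $u_k$ has mean zero. Integration by parts turns the $(k,l)$ term into
\[
-\int_0^1\overline{\Ces u_k}\,\big(x\varphi_{kl}'\,\Ces u_l+\varphi_{kl}(u_l-\Ces u_l)\big)\,dx,
\]
and \eqref{pair} applies with the indices exchanged. Each term is therefore at most $Ca^{1/4}2^{-3|k-l|/16}[u_k][u_l]$ in modulus. Summing over $k$ and $l$ proves \eqref{A1}.

\emph{Step 2: an energy balance.} Call a block $P$ \emph{balanced} if $\underline m_P\ge a^{1/4}m_P$. Define
\begin{gather*}
\mathcal E=\sum_Bw_Be_B,\qquad\mathcal E_1=\sum_{|B|\ge2}w_Be_B,\qquad\mathcal E_2=\sum_{B\text{ balanced}}w_Be_B,\\
\mathcal D=\sum_Bw_Bd_B,\qquad\mathcal S=\sum_Pw_P|\tilde c_P|^2.
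\end{gather*}
Let $P$ have children $P_1,P_2$ with relative lengths $\mu\le\frac12$ and $1-\mu$. Up to the sign of $c_P$,
\[
b_{P_1}=\sqrt\mu\,b_P+\sqrt{1-\mu}\,c_P,\qquad b_{P_2}=\sqrt{1-\mu}\,b_P-\sqrt\mu\,c_P.
\]
Normalize $m_P=1$ and expand $e_{P_1}+e_{P_2}=\mu^a|b_{P_1}|^2+(1-\mu)^a|b_{P_2}|^2$. The coefficient of $|b_P|^2$ is at least $1-a\,\mathrm{ent}(\mu)$, where
\[
\mathrm{ent}(\mu)=-\mu\ln\mu-(1-\mu)\ln(1-\mu).
\]
The coefficient of $|c_P|^2$ is at least $\mu^a$. The cross term has modulus at most $2\sqrt\mu(1-\mu^a)|b_P||c_P|\le Ca|b_P||\tilde c_P|$. By Young's inequality,
\[
e_{P_1}+e_{P_2}\ge\big(1-a\,\mathrm{ent}(\mu)-Ca^{3/2}\big)e_P+(1-\sqrt a)|\tilde c_P|^2.
\]
Multiply by $w_P$ and sum over $P$. The left side sums to at most $2^{-\delta}\mathcal E_1+a^2\mathcal E$, because singletons have weight $a^{-2}$. We always have $\mathrm{ent}(\mu)\le\ln2$, and $\mathrm{ent}(\mu)=o(1)$ for unbalanced blocks. Therefore
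\[
(1-\sqrt a)\,\mathcal S+(1-2^{-\delta})\,\mathcal E_1\le(a\ln2)\,\mathcal E_2+o(a)\,\mathcal E.
\]
Summing the weights of the blocks that contain $P$ gives $\mathcal D\le\mathcal S/(1-2^{-\delta})$. Also $1-2^{-\delta}=(1-\sigma+o(1))\,a\ln2$. We conclude that
\begin{align}\label{balance}
\mathcal S\le Ca\,\mathcal E,\qquad(1-\sigma)(\mathcal D+\mathcal E_1)\le\mathcal E_2+o(1)\,\mathcal E.
\end{align}

\emph{Step 3: the angle.} By \eqref{A1} and \eqref{balance},
\[
\sum_Bw_B|Q_B-\langle\tilde f_B,\Ces\tilde f_B\rangle|\le Ca^{1/4}\Big(\mathcal E+\frac{\mathcal S}{1-2^{a^2-\delta}}\Big)\le Ca^{1/4}\mathcal E.
\]
If $B$ is the $j$-th smallest balanced block that contains $P$, then $m_P/m_B\le(1-a^{1/4})^{j-1}$. Moreover, $w_B\varrho_{BP}\le w_P$ for small $a$. So \eqref{A2} and \eqref{balance} give
\[
\sum_{B\text{ balanced}}w_B\psi_B^2\le Ca^{-3/4}\mathcal S\le Ca^{1/4}\mathcal E.
\]
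Since $\Ces$ fixes constants,
\[
e_B+d_B-\langle\tilde f_B,\Ces\tilde f_B\rangle=\langle\tilde f_B,(I-\Ces)g_B\rangle.
\]
This quantity vanishes for singletons. Its modulus is at most $e_B+d_B$, which is the bound we use for unbalanced blocks. Since $g_B$ has mean zero, its modulus is also at most $d_B+\sqrt{e_B}\,\psi_B$, which we use for balanced blocks. Summing, and using Cauchy--Schwarz and \eqref{balance}, we obtain
\[
\big|V^*\mathcal T'(y)V-(\mathcal E+\mathcal D)\big|\le\mathcal D+\mathcal E_1-\mathcal E_2+o(1)\,\mathcal E\le(\sigma+o(1))(\mathcal E+\mathcal D).
\]
For small $a$ the last factor $\sigma+o(1)$ is at most $\sin\theta$. A disc with center $z\ge0$ and radius $z\sin\theta$ lies in the sector of half-angle $\theta$. This proves the lemma.\qed

\medskip\noindent{\bf Proof of Lemma \ref{lem:res}.}
Let $\varphi(y)=-\sum_s\ln p_s$ and $\varepsilon>0$. The equation
\[
\mathcal T(y)+\varepsilon\nabla\varphi(y)+\ell(y-x)=0
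\]
has a unique solution $\mathcal Y_\varepsilon(x)$ in the interior of $Y$. Existence follows from Brouwer's theorem applied to $y\mapsto\operatorname{prox}_{\varepsilon\varphi/\ell}(x-\mathcal T(y)/\ell)$, and uniqueness from monotonicity. The map $\mathcal Y_\varepsilon$ is smooth and nonexpansive. Its Jacobian satisfies $I-\mathcal Y_\varepsilon'=Z(\ell I+Z)^{-1}$, where $Z=\mathcal T'+\varepsilon\nabla^2\varphi$ is $\theta$-sectorial. For $w=(\ell I+Z)v$ we have
\[
w^*(I-\mathcal Y'_\varepsilon)w=\ell\,v^*Zv+\|Zv\|^2,
\]
so $I-\mathcal Y_\varepsilon$ is $\theta$-sectorial. Since $\langle\nabla\varphi(y),y'-y\rangle\le K$ for $y'\in Y$, comparison with \eqref{resolvent} gives $\ell\|\mathcal Y_\varepsilon(x)-\mathcal Y(x)\|^2\le\varepsilon K$. By Remark \ref{rem:cone}, $I-\mathcal Y$ is $\theta$-sectorial.

Let $y=\mathcal Y(x)$, $t=t(x)$, and $\tilde J_s=J_s(y)+\ell\sum_{i=1}^{s-1}(y_i-x_i)$. After summation by parts, \eqref{resolvent} reads $\sum_s\tilde J_s(p'_s-p_s)\ge0$ for all probability vectors $p'$. Hence
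\begin{align}\label{kkt}
p_j>0\quad\Longrightarrow\quad\tilde J_j\le\tilde J_s\ \text{ for all }s.
\end{align}

(i) Let $j$ be the last index with $p_j>0$, so that $y_i=0$ for $i\ge j$. For $t<s\le j$, \eqref{kkt} and \eqref{Jbounds} give $\ell\sum_{i=s}^{j-1}(y_i-x_i)\le C_1y_{s-1}^a$. Therefore, for every $s>t$,
\[
\sum_{i\ge s}y_i\le C_1\ell^{-1}y_{s-1}^a+\ell^{-2}.
\]
Taking $s=t+1$ gives $y_{t+1}\le(C_1+1)/\ell$. Taking $s=t+2$ then gives (i).

(ii) Let $j$ be the first index with $p_j>0$. Then $y_{j-1}=1$, so $J_j\ge K^{-\delta}$. Since $t+1\le K-1$, we have $J_K\le C_1y_{t+1}^a=\mathcal O(K^{-ar})$. This is at most $\frac12K^{-\delta}$ for large $K$, because $ar>\delta$. By \eqref{kkt} with $s=K$,
\[
\tfrac12K^{-\delta}\le J_j-J_K\le\ell\sum_{i=j}^{K-1}(y_i-x_i)\le\ell\sqrt K\,\|y-x\|.
\]
This proves (ii).\qed

\end{document}
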